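# Sharp Limits on the Amplification of Protein Folding Intermediates by Timed Dosing

Claude

*Autonomous unpublished manuscript*

## Abstract

Folding intermediates are often too rare to be studied, and chemical stabilizers are one means of enriching them. We ask how much can be gained from the timing of the doses, for first-order kinetics on an arbitrary network of $N$ conformations, when neither dose nor waiting time is charged. If the exit rates of different conformations can be controlled independently, we prove that a bang-bang schedule with at most $N-1$ stages reaches the optimal population up to a factor depending on $N$ alone. With $N-2$ stages this fails. We deduce that any stabilizers which multiply each rate constant by a factor between $1$ and $R$ amplify no conformation by more than $(5N)^{4N}R^{N(N-1)/2}$, whereas the steady-state limit is $R^{N-1}$. The exponent is sharp, and we find the sharp exponent for every number of stages. Over sequential folding schemes the supremum is exactly $R^{N(N-1)/2}$ for every $R>1$. Over all networks with detailed balance it agrees with this value to first order as $R\to1$. On suitable landscapes, two competing stabilizers that are only ever added approach the same value.

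## 1. Introduction

On its way to the native structure, a protein visits partially folded conformations. They determine the folding mechanism and are frequent starting points of aggregation, but most of them hold too small a share of the molecules for structural analysis. It is therefore useful to know how far the population of a chosen conformation can be raised, and by what procedure.

Wang, Peng, Jia and Hong [1] posed this as an optimal control problem for the two-state and three-state folding models. Related problems have been studied for aggregation inhibitors [2]. The stabilizer in [1] binds to the target conformation only. Its steady-state effect is fixed by the total dose, and early addition reaches that state fastest. However, a ligand may bind several conformations, a bound protein may continue to fold, and several ligands may be combined. The schedule can then affect the size of the enrichment as well as its speed.

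For constant conditions the limits are known. If each rate of an $N$-state network is multiplied by a factor in $[1,R]$, no stationary population grows by more than $R^{N-1}$. Bounds of this kind go back to the perturbation theory of Markov chains [3], and Owen and Horowitz [4] refined them into a general limit on Hill coefficients. Mean first-passage times obey related bounds [5].

These results do not cover time-dependent rates, which can pump probability even when detailed balance holds at every instant [6]. Saloff-Coste and Zúñiga [7] studied when a time-inhomogeneous chain stays within a constant factor of a fixed distribution. Perturbation bounds such as those in [8] depend on convergence rates and control absolute errors, so they say little about a rare state. On the control side, Miller [9] proved that piecewise constant controls are optimal for finite action sets and a finite horizon, without bounding the number of pieces in terms of $N$.

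In this study we first determine the optimum on each individual landscape, up to a factor depending only on $N$, assuming independent control of the conformations (Theorem 1). We then show that timing replaces the exponent $N-1$ by exactly $N(N-1)/2$ (Theorems 2 and 3). The upper bound carries an $N$-dependent prefactor in general. We remove that prefactor for sequential schemes, and to first order in $R-1$ under detailed balance. All proofs are in the appendices.

## 2. Methods

### 2.1. Kinetic model

A *landscape* is an irreducible rate matrix $Q=(q_{jk})$ on conformations $1,\dots,N$, with $N\ge2$ and zero row sums. Its stationary distribution is the row vector $\pi$. It satisfies *detailed balance* if $\pi_jq_{jk}=\pi_kq_{kj}$. It is *sequential* if its only steps are $1\rightleftharpoons2\rightleftharpoons\cdots\rightleftharpoons N$, in which case detailed balance is automatic.

Let $x_j^\ell$ be the fraction of protein in conformation $j$ and binding state $\ell$, with $\ell=0$ denoting free protein. In binding state $\ell$, the step $j\to k$ has rate constant $q^\ell_{jk}$, where $q^0_{jk}=q_{jk}$. Binding and release leave the conformation unchanged, and their kinetics are otherwise arbitrary. As in [1], the population $x_j=\sum_\ell x_j^\ell$ counts bound and free molecules together. The binding terms cancel in this sum, so

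$$\dot x=x\,Q(t),\qquad q_{jk}(t)=\sum_\ell q^\ell_{jk}\,\frac{x_j^\ell(t)}{x_j(t)}. \tag{1}$$

We say that the stabilizers have *potency* at most $R$ if $q_{jk}\le q_{jk}^\ell\le Rq_{jk}$ for all $\ell$ and all $j\ne k$. Then

$$q_{jk}\le q_{jk}(t)\le R\,q_{jk}\qquad(j\neq k). \tag{2}$$

This holds exactly, for any number of stabilizers and any law of addition or removal.

A change of clock extends (2) to rates between $a(t)q_{jk}$ and $Ra(t)q_{jk}$, where $a$ is bounded and bounded away from zero. Stabilizers that slow transitions are thus included. For example, in the rapid-binding limit of [1], the exit rates of the target are divided by $1+K[\mathrm S]$, so one may take $R=1+K[\mathrm S]_{\max}$.

### 2.2. Steady-state analysis

By the Markov chain tree theorem, $\pi_i$ is a ratio of two homogeneous polynomials of degree $N-1$ in the rates, both with nonnegative coefficients. Constant rates satisfying (2) therefore have a stationary distribution $\pi'$ with

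$$\pi_i'\le R^{N-1}\pi_i. \tag{3}$$

This known bound [3,4] is our benchmark.

### 2.3. The optimal amplification problem

A *schedule* is a measurable map $t\mapsto Q(t)$. It has $s$ *stages* if it is constant on each of $s$ consecutive intervals covering $[0,T]$. The observation time $T$ is free.

Starting from $x(0)=\pi$, define the maximal amplification

$$\Gamma=\sup\frac{x_i(T)}{\pi_i},$$

where the supremum runs over $i$, $T$ and all schedules satisfying (2). Define $\Gamma_s$ in the same way for schedules with at most $s$ stages. The quantity $\Gamma-1$ is the time-dependent counterpart of the fold increase in [1]. Upper bounds on $\Gamma$ remain valid when a deadline or a dose constraint is imposed.

We also consider *independent control*. Each conformation $j$ has a nonempty compact set $\mathcal A_j\subset[0,\infty)^{N-1}$ of available exit-rate vectors. The set $\mathcal Q$ consists of all rate matrices obtained by choosing one vector from each $\mathcal A_j$. This describes rapidly binding, conformation-selective stabilizers whose concentrations can be raised and lowered. The matrices satisfying (2) form another example.

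A schedule is *bang-bang* if its $j$th row is always an extreme point of the convex hull of $\mathcal A_j$. Under (2), this means that every rate takes its lowest or its highest value.

## 3. Results

### 3.1. Near-optimal strategy on a given landscape

The matrix

$$(I-tQ')^{-1}=\int_0^\infty t^{-1}e^{-\tau/t}e^{\tau Q'}\,d\tau \tag{4}$$

describes the constant control $Q'$ applied for an exponentially distributed time of mean $t$. Put

$$b_t(j,k)=\max_{Q'\in\mathcal Q}\,(I-tQ')^{-1}_{jk},\qquad b(j,k)=\sup_{t>0}b_t(j,k).$$

For an initial distribution $x(0)$ and a target $i$, define the *relay yield*

$$Y=\max\;x_{j_0}(0)\prod_{l=1}^{m}b(j_{l-1},j_l). \tag{5}$$

The maximum is over sequences of distinct conformations $j_0,\dots,j_m=i$, with $m\ge0$. It is a shortest-path problem with edge lengths $-\ln b(j,k)\ge0$.

**Theorem 1.** *Under independent control, every schedule with values in $\mathcal Q$ satisfies*

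$$x_i(T)\le(23N)^{2N-2}\,Y\qquad\text{for all }T\ge0.$$

*For every $\varepsilon>0$, some bang-bang schedule with at most $N-1$ stages reaches $x_i\ge(1-\varepsilon)Y$.*

The proof is in Appendix A. The strategy passes the population along the best path, with one constant control for each transfer. The factor lost does not depend on the rates, the sets $\mathcal A_j$ or the rarity of the target.

### 3.2. Limits of amplification

Write

$$E_s=\sum_{l=1}^s(N-l),\qquad E=E_{N-1}=\frac{N(N-1)}2 .$$

**Theorem 2.** *Let $R>1$.*

- *(a) For every landscape, with or without detailed balance,*
$$\Gamma\le(5N)^{4N}R^{E},\qquad \Gamma_s\le(5N)^{4N}R^{E_s}\quad(1\le s\le N-1).$$
- *(b) For every sequential landscape, $\Gamma\le R^{E}$.*
- *(c) For every landscape with detailed balance, if $(R-1)E<1$, then*
$$\Gamma\le\frac1{1-(R-1)E}.$$

The three parts are proved in Appendices B, C and D. They apply to all stabilizers of potency at most $R$, whether or not these act independently on the conformations.

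Part (c) rests on an inequality for uncontrolled relaxation. Suppose detailed balance holds, and let $p(t)$ be the distribution of a molecule started in any one conformation. Then

$$\int_0^\infty\sum_{j<k}\bigl|p_j(t)q_{jk}-p_k(t)q_{kj}\bigr|\,dt\le\frac{N(N-1)}2 . \tag{6}$$

Thus the total net traffic during relaxation is at most the number of pairs of states, whatever the energies and barriers. The constant is optimal.

### 3.3. A schedule that approaches the limits

**Theorem 3.** *Let $N\ge2$, $R>1$ and $0<\delta<1$.*

- *(a) There is a sequential landscape with $\Gamma_s>(1-\delta)R^{E_s}$ for all $1\le s\le N-1$.*
- *(b) There is a sequential landscape with a conformation $i$ such that $\pi_i\le(N/\delta)^{N-1}R^{-E}$, yet an $(N-1)$-stage schedule satisfying (2) reaches $x_i>1-\delta$.*

*Both lower bounds are also achieved in a mass-action model with detailed balance and two stabilizers of potency $R$ that compete for one site. Each stage begins with one sufficiently large and fast addition, and no stabilizer is ever removed.*

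The construction is in Appendix E. For $\mathrm U\rightleftharpoons\mathrm I\rightleftharpoons\mathrm F$ it works as follows. A long push towards F enriches that state by nearly $R^2$. A short push in the opposite direction then feeds I from F, before I has time to leak to U. The intermediate gains nearly $R^3$.

For larger $N$, the population is sent back and forth across ever shorter intervals. The same steps are used repeatedly, and each use contributes another factor $R$.

Theorems 2(b) and 3 show that the supremum of $\Gamma$ over sequential landscapes is exactly $R^E$. For $N=10$ and $R=2$ this is $2^{45}$, compared with $2^9$ in (3). By Theorem 2(c), the supremum over all landscapes with detailed balance is $1+E(R-1)+O((R-1)^2)$ as $R\to1$ at fixed $N$.

### 3.4. The value of each switch

Theorems 2(a) and 3 give

$$\lim_{R\to\infty}\frac{\ln\sup_Q\Gamma_s}{\ln R}=E_s\qquad(1\le s\le N-1).$$

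The first stage is worth $N-1$ powers of $R$, the second $N-2$, and so on. After stage $N-1$, further switching adds nothing to the exponent.

On the landscapes of Theorem 3(a) with $\delta=1/2$, the ratio $\Gamma/\Gamma_{N-2}$ is at least $R/[2(5N)^{4N}]$, where $\Gamma_0=1$. This is unbounded in $R$. Hence Theorem 1 fails with $N-2$ stages, whatever $N$-dependent factor is allowed.

## 4. Discussion

### 4.1. A single stabilizer

Consider one rapidly binding stabilizer with a single site and affinities $K_j>0$. Assume detailed balance and a nondecreasing free concentration $S(t)$. The vector

$$z_j=\pi_j\,\frac{1+K_jS}{1+K_{\min}S}$$

satisfies $zQ(t)=0$, is nondecreasing in time, and has $z(0)\ge\pi$. Since (1) preserves positivity, $x\le z$.

The amplification is therefore at most $K_{\max}/K_{\min}$. This is at most $R^{N-1}$, because detailed balance gives $K_k/K_j\le R$ across each step. In this regime, the quadratic exponent requires a second stabilizer or a concentration that sometimes falls.

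### 4.2. In-vivo conditions

Synthesis and first-order degradation can be represented by one extra state holding an amount $\Omega$ of protein, with the synthesis rates divided by $\Omega$. Letting $\Omega\to\infty$ recovers the open system on bounded time intervals.

Provided the enlarged network is irreducible and all its rates satisfy (2), Theorem 2 applies with $N+1$ in place of $N$. For the scheme $\emptyset\rightleftharpoons\mathrm U\rightleftharpoons\mathrm I\rightleftharpoons\mathrm F$, the amplification is at most $R^6$.

### 4.3. Limitations

The extremal landscapes have widely separated time scales, and their realization by addition alone uses large doses. We do not claim that typical proteins come close to the limits. Aggregation is outside the model.

The prefactors in Theorems 1 and 2(a) are large, so these results are most informative when the logarithm of the amplification exceeds $N\ln N$ by a wide margin. We do not know whether $\Gamma\le R^E$ holds without a prefactor for every landscape and every $R$.

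## 5. Conclusion

For first-order folding networks and stabilizers of bounded potency, timing raises the sharp amplification exponent from $N-1$ to $N(N-1)/2$. Two stabilizers and $N-1$ additions suffice to approach this limit on suitable landscapes. Under independent control, $N-1$ stages are also near-optimal on every landscape, up to a factor depending only on $N$, and no smaller number has this property.

## Appendix A. Proof of Theorem 1

### A.1. Constant controls

We begin with Howard's policy improvement argument [10]. Fix $t$ and $k$, and let $\mathbf 1_k$ be the $k$th unit column vector. Choose $Q^*\in\mathcal Q$ to maximize the sum of the entries of $v=(I-tQ^*)^{-1}\mathbf 1_k$. Then

$$(I-tQ')v\ge\mathbf 1_k\qquad\text{for all }Q'\in\mathcal Q. \tag{A.1}$$

Indeed, suppose this fails in row $j$. Replace row $j$ of $Q^*$ by that of $Q'$, obtaining $Q''\in\mathcal Q$. The vector $\mathbf 1_k-(I-tQ'')v$ is nonnegative and nonzero. So is its image $(I-tQ'')^{-1}\mathbf 1_k-v$ under $(I-tQ'')^{-1}$, contradicting the choice of $Q^*$.

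By (A.1), $v=b_t(\cdot,k)$. Any $Q'$ whose rows maximize the linear expressions $(Q'v)_j$ attains this value, so we may choose extreme rows. By (4), for each $j$ there is then a time $\tau$ with $(e^{\tau Q'})_{jk}\ge b_t(j,k)$. Concatenating such stages along a maximizing sequence in (5) proves the second assertion.

### A.2. Hitting and occupation estimates

Let $X$ be the Markov jump process with law $x(t)$ under an arbitrary schedule, extended beyond $T$ if necessary. Fix $k$ and put $\rho(t)=b_t(k,k)$.

Decomposing at the first visit to $k$ gives $b_t(j,k)\le\rho(t)$. The function $\rho$ is continuous, $\rho(0+)=1$, and $t\rho(t)$ is nondecreasing by (4). Set

$$\rho_0=\frac1{4eN},\qquad\theta=\inf\{t>0:\rho(t)\le\rho_0\}\in(0,\infty].$$

Then $\rho(t)\ge\rho_0\min(1,\theta/t)$ for all $t$.

Let $\sigma$ be a stopping time. By (A.1) and Dynkin's formula,

$$e^{-\tau/t}\,b_t(X_{\sigma+\tau},k)+\frac1t\int_0^\tau e^{-\tau'/t}\,\mathbf 1\{X_{\sigma+\tau'}=k\}\,d\tau'$$

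is a nonnegative supermartingale in $\tau$. Stop it on reaching $k$. Conditionally on the past at $\sigma$, on the event $X_\sigma=j$, we obtain

$$\mathbb P(X\text{ visits }k\text{ in }[\sigma,\sigma+t])\le\frac{e\,b_t(j,k)}{\rho(t)}\le\frac{e\,b(j,k)}{\rho_0}\max(1,t/\theta). \tag{A.2}$$

Let $H_t$ be the time spent at $k$ during $[\sigma,\sigma+t]$. The same supermartingale gives $\mathbb EH_t\le et\rho(t)$, conditionally on any past. If $\theta<\infty$, this reads $\mathbb EH_\theta\le\mu:=\theta/(4N)$.

Now follow Khas'minskii [11]. Writing $H_\theta^n$ as an ordered $n$-fold integral and conditioning successively gives $\mathbb EH_\theta^n\le n!\,\mu^n$. Hence $\mathbb E\exp(H_\theta/2\mu)\le2$. Covering $[\sigma,\sigma+t]$ by $\lceil t/\theta\rceil$ blocks of length $\theta$ and applying Markov's inequality yields

$$\mathbb P(H_t\ge t/N)\le2^{1+t/\theta}e^{-2t/\theta}\le2e^{-t/\theta}, \tag{A.3}$$

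again conditionally on any past.

### A.3. One conformation for each time scale

Fix $T>0$ and put $t_n=2^{-n}T$. For $n\ge1$, the window $W_n=[T-2t_n,\,T-t_n]$ has length $t_n$.

Let $\sigma_n$ be the first time in $W_n$ at which some conformation has been occupied for a total time $t_n/N$ within that window. Call this conformation $Z_n$. Such a time exists by the pigeonhole principle. It is predictable, so almost surely $X$ does not jump at $\sigma_n$, and $X_{\sigma_n}=Z_n$. Set $\sigma_0=0$ and $Z_0=X_0$. For all $n$, we have $T-\sigma_n\le2t_n$.

**Lemma 1.** *Let $j\ne k$, and let $\nu$ be a finite stopping index for the filtration $(\mathcal F_{\sigma_n})$. Conditionally on $\mathcal F_{\sigma_\nu}$, the probability that $(Z_n,Z_{n+1})=(j,k)$ for some $n\ge\nu$ is at most $503N\,b(j,k)$.*

*Proof.* Write $\beta=e\,b(j,k)/\rho_0$.

First consider the indices with $2t_n<\theta$. Stop at the first such $n\ge\nu$ with $Z_n=j$, if there is one. A transition to $k$ at this or any later index requires a visit to $k$ in $[\sigma_n,\sigma_n+2t_n]$. By (A.2), all these indices together contribute at most $\beta$.

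Next let $2t_n\ge\theta$, and put $z_n=t_{n+1}/\theta$. Given $Z_n=j$, the event $Z_{n+1}=k$ requires a visit to $k$ in $W_{n+1}$. By (A.2), this has probability at most $4\beta z_n$. After the first such visit, the process must spend a time $t_{n+1}/N$ at $k$ within an interval of length $t_{n+1}$. By (A.3), this has probability at most $2e^{-z_n}$.

Since $z_{n+1}=z_n/2$,

$$\sum_nz_ne^{-z_n}\le2\sum_n\int_{z_n/2}^{z_n}e^{-z}\,dz\le2 .$$

The total is thus at most $17\beta=68e^2N\,b(j,k)\le503N\,b(j,k)$. ∎

On the event $X_T=i$, almost surely $Z_n=i$ for all large $n$. Erase the loops of $(Z_n)$ up to its first visit to $i$. This gives distinct conformations $j_0=X_0,\dots,j_m=i$ whose consecutive pairs occur in $(Z_n)$ in that order.

For a fixed such sequence, apply Lemma 1 successively, starting each time just after the first occurrence of the preceding pair. The probability of the sequence is at most

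$$x_{j_0}(0)\prod_{l=1}^m503N\,b(j_{l-1},j_l)\le(503N)^{N-1}Y .$$

There are at most $N^{N-1}$ sequences. Since $503<23^2$, the theorem follows. ∎

## Appendix B. Proof of Theorem 2(a)

### B.1. Products of resolvents

For a set $A$ of $m$ conformations, let $Q_{AA}$ be the corresponding principal submatrix, and write $x(A)=\sum_{j\in A}x_j$. Let $\lambda>0$.

By the all-minors matrix tree theorem [12], each entry of $(\lambda-Q_{AA})^{-1}$ is a ratio of polynomials in $\lambda$ and the rates, with nonnegative coefficients. The numerator has degree at most $m-1$. Therefore, if $Q'$ satisfies (2),

$$(\lambda-Q'_{AA})^{-1}\le R^{m-1}(\lambda-Q_{AA})^{-1}\quad\text{entrywise}. \tag{B.1}$$

**Lemma 2.** *Let $s\le N-1$, $x^{(0)}=\pi$ and $x^{(l)}=x^{(l-1)}(I-t_lQ_l)^{-1}$ for $1\le l\le s$, where $t_l>0$ and each $Q_l$ satisfies (2). Then $x^{(s)}\le N^{2N}R^{E_s}\pi$.*

*Proof.* Number the conformations so that $\pi_1\ge\dots\ge\pi_N$. Put $f_j^{(l)}=x_j^{(l)}/\pi_j$, and define

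$$M_r=\max\{f_j^{(l)}:j\le r,\ 0\le l\le s\},\qquad M_0=0 .$$

Take $B=\{1,\dots,r\}$, let $A$ be its complement, and put $m=N-r$. With $\lambda=1/t_l$ and $Q'=Q_l$,

$$x_A^{(l)}=\bigl(\lambda x_A^{(l-1)}+x_B^{(l)}Q'_{BA}\bigr)(\lambda-Q'_{AA})^{-1},\qquad
\pi_A=\bigl(\lambda\pi_A+\pi_BQ_{BA}\bigr)(\lambda-Q_{AA})^{-1}.$$

Comparing these identities by means of (B.1) gives

$$\max_Af^{(l)}\le R^{m-1}\max\Bigl(\max_Af^{(l-1)},\,RM_r\Bigr). \tag{B.2}$$

Alternatively, apply (B.1) only to the inflow from $B$, and use that $\lambda(\lambda-Q'_{AA})^{-1}$ has row sums at most one. This gives

$$x^{(l)}(A)\le x^{(l-1)}(A)+R^mM_r\,\pi(A). \tag{B.3}$$

For $r\ge1$ we have $M_r\ge1$, so summing (B.3) yields $x^{(l)}(A)\le NR^mM_r\pi(A)$. Since $\pi(A)\le N\pi_{r+1}$, it follows that $M_{r+1}\le N^2R^{N-r}M_r$. Also $M_1\le1/\pi_1\le N$. Hence

$$M_r\le N^{2N}R^{E_{r-1}}\qquad(1\le r\le N). \tag{B.4}$$

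We now prove $\max f^{(l)}\le N^{2N}R^{E_l}$ by induction on $l$, the case $l=0$ being clear. At step $l$, take $r=l-1$. The conformations in $B$ are covered by (B.4).

On the right of (B.2), both arguments of the outer maximum are at most $N^{2N}R^{E_{l-1}}$. For the first this is the induction hypothesis. For the second it follows from (B.4), or from $M_0=0$ when $l=1$. As $m-1=N-l$, the induction closes. ∎

Apply Theorem 1 to the set of all matrices satisfying (2), with $x(0)=\pi$. Each product in (5) is a supremum of single terms in the expansion of a coordinate $x_i^{(m)}$ from Lemma 2. Thus $Y\le N^{2N}R^E\pi_i$, and

$$\Gamma\le(23N)^{2N-2}N^{2N}R^E\le(5N)^{4N}R^E .$$

### B.2. A prescribed number of stages

We use the contour argument of LeVeque and Trefethen [13], together with Spijker's lemma [14]. The lemma states that a rational function $g$ of degree at most $N$, with no poles on a circle, satisfies $\int|g'|\,|dz|\le2\pi N\max|g|$ on that circle. By a Möbius transformation, it also holds on a line on which $g$ is bounded.

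Take $g(\lambda)=(\lambda-Q')^{-1}_{jk}$, the Laplace transform of the nonnegative function $(e^{\tau Q'})_{jk}$. On the line $\operatorname{Re}\lambda=1/t$ we have $|g|\le g(1/t)$. Laplace inversion gives

$$t\,(e^{tQ'})_{jk}=-\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\lambda=1/t}e^{\lambda t}g'(\lambda)\,d\lambda\le eN\,g(1/t).$$

Hence $e^{tQ'}\le eN(I-tQ')^{-1}$ entrywise. Lemma 2 now yields

$$\Gamma_s\le(eN)^sN^{2N}R^{E_s}\le(5N)^{4N}R^{E_s}.\qquad∎$$

## Appendix C. Proof of Theorem 2(b)

Fix a schedule and $T$. Write $f_j=x_j/\pi_j$ and $\phi(B)=\max_{t\le T}x(B,t)$.

Let $\mathcal B$ be one of three families: all initial segments of $\{1,\dots,N\}$, all final segments, or all intervals. Each includes the empty set. Define

$$\Psi(\theta)=\max_{B\in\mathcal B}\,[\phi(B)-\theta\pi(B)],\qquad\theta\ge1 .$$

This is a variant of the functionals used in relative majorization [15]. It is continuous, nonnegative and nonincreasing.

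Let $\Theta_B$ be the set of $\theta$ at which $B$ attains the maximum with a positive value. It is an interval, since it is defined by linear inequalities. It is empty if $B$ is empty or is the whole set.

**Lemma 3.** *If $\alpha<\beta$ belong to $\Theta_B$, then $\beta\le R\alpha$.*

*Proof.* Since $\phi(B)>\pi(B)$, the maximum $\phi(B)$ is attained at a time $t^*>0$. Let $k\in B$ and $j\notin B$ be adjacent. Both $B\setminus\{k\}$ and $B\cup\{j\}$ belong to $\mathcal B$.

Comparing $B$ with $B\setminus\{k\}$ at $\theta=\beta$, and using $\phi(B\setminus\{k\})\ge\phi(B)-x_k(t^*)$, gives $f_k(t^*)\ge\beta$. Comparing $B$ with $B\cup\{j\}$ at $\theta=\alpha$ likewise gives $f_j(t^*)\le\alpha$.

By detailed balance and (2), the net flux from $j$ to $k$ is at most $\pi_jq_{jk}(Rf_j-f_k)$. If $\beta>R\alpha$, this is negative near $t^*$ for every boundary step of $B$. Then $x(B,t)$ is strictly decreasing just before its maximum, which is impossible. ∎

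Suppose that at most $n$ of the intervals $\Theta_B$ meet $[\theta_0,\infty)$. They cover $\{\theta\ge\theta_0:\Psi(\theta)>0\}$, and each has logarithmic length at most $\ln R$. Therefore $\Psi(\theta_0R^n)=0$.

Apply this to the initial segments, and then to the final segments, with $\theta_0=1$ and $n=N-1$. Every such segment satisfies $\phi(B)\le R^{N-1}\pi(B)$.

Now take the family of all intervals and $\theta_0=R^{N-1}$. Only intervals contained in $\{2,\dots,N-1\}$ can still have a positive value, and there are $(N-1)(N-2)/2$ of them. Since $(N-1)+(N-1)(N-2)/2=E$, we obtain $\Psi(R^E)=0$. Taking $B=\{i\}$ proves the claim. ∎

## Appendix D. Proof of (6) and Theorem 2(c)

Write $P_t=e^{tQ}$ and $c_{jk}=\pi_jq_{jk}=c_{kj}$. Fix $i$, and put

$$p_j(t)=P_t(i,j),\qquad g_j(t)=\frac{p_j(t)}{\pi_j}=\frac{P_t(j,i)}{\pi_i}.$$

The left side of (6) is $L_i=\int_0^\infty\sum_{j<k}c_{jk}|g_j-g_k|\,dt$.

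**The total rise of one population.** By the spectral theorem, $P_t(j,j)$ is nonincreasing in $t$. In particular $\dot p_i\le0$. For $j\neq i$, let $h_j$ be the density of the first hitting time of $j$. Then

$$p_j(t)=\int_0^th_j(\tau)P_{t-\tau}(j,j)\,d\tau,$$

and differentiation gives $\dot p_j\le h_j$. Thus, for every $j$,

$$\int_0^\infty(\dot p_j)_+\,dt\le1 . \tag{D.1}$$

This classical decomposition is used for a different bound on population gain in [16].

**Reduction to pairs.** At each time, order the conformations by the value of $g$, breaking ties by label. Let $n_j$ be the number of conformations above $j$. Since $\dot p_j=\sum_{k\neq j}c_{jk}(g_k-g_j)$,

$$\sum_jn_j\dot p_j=\sum_{j<k}c_{jk}(g_k-g_j)(n_j-n_k)\ge\sum_{j<k}c_{jk}|g_k-g_j| .$$

The left side is the sum, over all unordered pairs, of $\dot p$ at the lower member of the pair.

Consider a pair $\{j,k\}$ with $\pi_j\ge\pi_k$. Almost everywhere, its contribution is

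$$\pi_k\frac{d}{dt}\min(g_j,g_k)+\Bigl(1-\frac{\pi_k}{\pi_j}\Bigr)\dot p_j\,\mathbf 1\{j\text{ is the lower member}\}.$$

The minimum is $0$ at time zero and tends to $1$. By (D.1), the integral of this contribution is at most $\pi_k+1-\pi_k/\pi_j\le1$. There are $E$ pairs, which proves (6).

**Controlled dynamics.** Fix a schedule satisfying (2), and let $M$ be the maximum of $x_j(t)/\pi_j$ over all $j$ and $t\le T$. Variation of constants gives

$$\frac{x_i(t)}{\pi_i}=1+\int_0^t\sum_{j\ne k}x_j(\tau)\,[q_{jk}(\tau)-q_{jk}]\,[g_k-g_j](t-\tau)\,d\tau\le1+(R-1)ML_i .$$

Therefore $M\le[1-(R-1)\max_iL_i]^{-1}$ whenever the bracket is positive. Together with (6), this proves Theorem 2(c).

If (6) held with a constant smaller than $E$, the last estimate would contradict Theorem 3(a) for $R$ close to $1$ and $\delta$ sufficiently small. ∎

## Appendix E. Proof of Theorem 3

### E.1. The landscape and the schedule

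List the conformations from the outside inwards:

$$v_1=1,\quad v_2=N,\quad v_3=2,\quad v_4=N-1,\ \dots$$

For $l<N$, the set $A_l=\{v_l,\dots,v_N\}$ is an interval. Its end points are $v_l$ and $v_{l+1}$, at distance $N-l$. Call the step joining $v_l$ to $A_{l+1}$ *edge $l$*. The edges inside $A_l$ are those numbered $l,\dots,N-1$.

Given $\eta>0$ and $\Lambda>1$, define a probability vector $\pi$ and rates $q_{jk}$ by

$$\pi_{v_{l+1}}=\eta R^{-(N-l)}\pi_{v_l},\qquad\pi_jq_{jk}=\pi_kq_{kj}=\Lambda^l\ \text{ on edge }l .$$

Then $\pi_{v_{s+1}}\le\eta^sR^{-E_s}$. Stage $l$ lasts a time $\Lambda^{1/2-l}$. It multiplies all rightward rates by $R$ if $l$ is odd, and all leftward rates by $R$ if $l$ is even.

Let $\Lambda\to\infty$ with the other parameters fixed. Deleting edges $1,\dots,l-1$ changes the outcome of stage $l$ by $O(\Lambda^{-1/2})$. After this deletion, $A_l$ is closed, and its dynamics satisfy detailed balance with respect to

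$$w_j=\pi_jR^{|j-v_l|}.$$

The Dirichlet form on $A_l$ is at least $\Lambda^l$ times that of a fixed irreducible chain. The product of the spectral gap and the duration therefore tends to infinity. In the limit, stage $l$ distributes the content of $A_l$ in proportion to $w$. These weights satisfy

$$w_{v_{l+1}}=\eta\,w_{v_l},\qquad w_{v_{l+d}}\le\eta^d\,w_{v_l}\quad(d\ge1).$$

**Part (a).** Take $\eta=\delta/N$. In the limit, stage $l$ puts at least a fraction $\eta(1-\eta)$ of the content of $A_l$ into $v_{l+1}\in A_{l+1}$. Initially $x(A_1)=1$. After $s$ stages, the amplification of $v_{s+1}$ is thus at least $(1-\eta)^sR^{E_s}>(1-\delta)R^{E_s}$.

**Part (b).** Take $\eta=N/\delta$. In the limit, stage $l$ leaves at least a fraction $\eta/(1+\eta)$ of the content of $A_l$ in $A_{l+1}$. The final population of $v_N$ is thus at least $[\eta/(1+\eta)]^{N-1}>1-\delta$.

Both final inequalities are strict, so the conclusions hold for a sufficiently large finite $\Lambda$. Fix such a value.

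### E.2. Realization by two stabilizers

Let the total protein concentration be $1$, and let $D\ge2$. Introduce stabilizers $\mathrm S_+$ and $\mathrm S_-$ that compete for one site. Each binds conformation $j$ with rate constant $1$, and $\mathrm S_\pm$ is released with rate constant $D^{1/2}R^{\mp j}$. Bound $\mathrm S_+$ multiplies the rightward rates by $R$, and bound $\mathrm S_-$ multiplies the leftward rates by $R$.

The potency is $R$. The full network satisfies detailed balance, with weights $\pi_j$ for the free protein and $\pi_jR^{\pm j}D^{-1/2}[\mathrm S_\pm]$ for the complexes.

At the start of stage $l$, add an amount $D^l$ of $\mathrm S_+$ if $l$ is odd, and of $\mathrm S_-$ if $l$ is even. Throughout the stage, the stabilizer just added has free concentration at least $D^l-1$. The other has concentration at most $2D^{l-1}$.

Let $y_0$ be the fraction of free protein, and $y_1$ the fraction bound to the other stabilizer. Then

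$$\dot y_0\le-(D^l-1)\,y_0+D^{1/2}R^N,\qquad \dot y_1\le2D^{l-1}y_0-D^{1/2}R^{-N}y_1 .$$

Integrate over the stage, using $0\le y_0,y_1\le1$. As $D\to\infty$, the first inequality gives $\int y_0\,dt=O(D^{1/2-l})$. The second then gives $\int y_1\,dt=O(D^{-1/2})$.

Equation (1) differs from the equation of stage $l$ in Section E.1 by a term of norm $O(y_0+y_1)$. By variation of constants, the populations converge to those of Section E.1 as $D\to\infty$. The strict inequalities therefore hold for some finite $D$. By continuous dependence, they persist when each instantaneous addition is replaced by a short pulse at a sufficiently high constant rate. ∎

## References

[1] M. Wang, L. Peng, B. Jia, L. Hong, Optimal strategy for stabilizing protein folding intermediates, arXiv:2408.05224 (2024).

[2] T. C. T. Michaels, C. A. Weber, L. Mahadevan, Optimal control strategies for inhibition of protein aggregation, Proc. Natl. Acad. Sci. USA 116 (2019) 14593.

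[3] C. A. O'Cinneide, Entrywise perturbation theory and error analysis for Markov chains, Numer. Math. 65 (1993) 109.

[4] J. A. Owen, J. M. Horowitz, Size limits the sensitivity of kinetic schemes, Nat. Commun. 14 (2023) 1280; arXiv:2112.07777.

[5] S. Liang, R. Bao, A universal control budget for first-passage kinetics, arXiv:2608.06368 (2026).

[6] S. Rahav, J. Horowitz, C. Jarzynski, Directed flow in nonadiabatic stochastic pumps, Phys. Rev. Lett. 101 (2008) 140602.

[7] L. Saloff-Coste, J. Zúñiga, Merging and stability for time inhomogeneous finite Markov chains, arXiv:1004.2296 (2010).

[8] A. Zeifman, V. Korolev, Y. Satin, Two approaches to the construction of perturbation bounds for continuous-time Markov chains, arXiv:1911.03355 (2019).

[9] B. L. Miller, Finite state continuous time Markov decision processes with a finite planning horizon, SIAM J. Control 6 (1968) 266.

[10] R. A. Howard, Dynamic Programming and Markov Processes, MIT Press, 1960.

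[11] R. Z. Khas'minskii, On positive solutions of the equation $\mathfrak Au+Vu=0$, Theory Probab. Appl. 4 (1959) 309.

[12] S. Chaiken, A combinatorial proof of the all minors matrix tree theorem, SIAM J. Algebraic Discrete Methods 3 (1982) 319.

[13] R. J. LeVeque, L. N. Trefethen, On the resolvent condition in the Kreiss matrix theorem, BIT 24 (1984) 584.

[14] M. N. Spijker, On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem, BIT 31 (1991) 551.

[15] E. Ruch, R. Schranner, T. H. Seligman, The mixing distance, J. Chem. Phys. 69 (1978) 386.

[16] D. Gretsky, Returns are free: population gain, relative-entropy loss and first-entry probability in Markov jump processes, arXiv:2612.41518 (2026).
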